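# View-Conditioned Causality and Tree-Width: A Dichotomy for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-width has been proposed as a route to tractable query-answer causality. We determine how far this route leads for two problems: deciding whether an answer has a view-conditioned cause, and deleting an answer with minimum view side-effect. The query is a fixed self-join-free conjunctive query, and the instance $D$ has tree-width $k$ and only endogenous tuples. One syntactic condition on the query governs both problems. When it fails, both are solvable in time $2^{k^{O(1)}}|D|^{O(1)}$. When it holds, as it does for a path of three atoms, the second problem is W[1]-hard. Under the Exponential Time Hypothesis, the first then needs a factor $2^{2^{\Omega(k)}}$ and the second needs time $|D|^{2^{\Omega(k)}}$. Our algorithms match these bounds up to a polynomial in the top exponent, and for the path up to a constant factor in it.

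---

A view-conditioned cause explains one answer to a query while holding all the other answers fixed [Meliou et al., 2011]. Salimi and Bertossi [2015] showed that such a cause exists exactly when the answer can be deleted from the view without side-effects. With a result of Buneman et al. [2002], this makes the existence problem NP-complete for conjunctive queries (CQs). For ordinary causes, they state a fixed-parameter tractability result for guarded Datalog, based on tree-width and on the work of Gottlob et al. [2010]. Both results reappear in [Bertossi and Salimi, 2017].

We ask how much tree-width helps with the view-conditioned problem. The existence of a side-effect-free deletion is expressible in monadic second-order logic with quantification over sets of tuples. It is therefore fixed-parameter tractable [Courcelle, 1990]. That argument does not identify the necessary dependence on the tree-width, and it does not cover minimizing the side-effect.

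The closest earlier classification is for unrestricted instances. For a self-join-free CQ, both problems are in polynomial time if the query has *head domination*, and both are NP-complete otherwise [Kimelfeld et al., 2012; Kimelfeld, 2012]. See [Makhija and Gatterbauer, 2025] for later developments. We know of no earlier classification by the tree-width of the data.

The first natural problems in NP with doubly exponential lower bounds in tree-width were metric problems on graphs [Foucaud et al., 2024]. We borrow from that work the use of Sperner families to pass many constraints through a small separator.

We introduce a pattern of four variables, called a *relay*, which is looked for after removing certain redundant atoms. For self-join-free CQs over instances with only endogenous tuples, we prove the following.

1. Without a relay, both problems are solvable in time $2^{k^{O(1)}}|D|^{O(1)}$.

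2. With a relay:

   (a) The existence of a view-conditioned cause is NP-complete already at tree-width $O(\log|D|)$. Under the Exponential Time Hypothesis (ETH), it cannot be decided in time $2^{2^{o(k)}}|D|^{O(1)}$.

   (b) Minimizing the view side-effect is W[1]-hard in $k$. Under ETH, it cannot be done in time $f(k)|D|^{2^{o(k)}}$ for any computable $f$.

3. The two problems are always solvable in time $2^{2^{O(k^d)}}|D|^{O(1)}$ and $|D|^{2^{O(k^d)}}$, respectively, where $d$ depends only on the query. Under ETH, for every $d\ge1$ there is a query for which both bounds are optimal.

## 1 PRELIMINARIES AND VIEW-DELETION PROBLEMS

A *query* is a fixed self-join-free CQ $Q$, so no predicate occurs in it twice. Hidden constants may depend on $Q$.

We assume that atoms contain neither constants nor repeated variables. This loses nothing. One can discard the tuples that do not match their atom and drop the redundant columns, and restoring those columns adds $O(1)$ to the tree-width.

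We write $H$ for the set of head variables. The other variables are *existential*. The graph $G$ has the variables as vertices, two being adjacent if they share an atom. For a set $X$ of variables, $N(X)$ is the set of its neighbors outside $X$. In set-theoretic expressions, an atom stands for its set of variables.

A *witness* in an instance $D$ is an assignment of values to variables that sends every atom to a tuple of $D$. Its restriction to $H$ is an *answer*, and $Q(D)$ is the set of answers.

A *tree-decomposition* of $D$ is a tree with a bag $\lambda(t)$ of values at each node $t$. The values of each tuple must lie together in some bag, and the bags containing any one value must form a subtree. The width is the largest bag size minus one, and the *tree-width* is the least possible width. Throughout, $k\ge1$ bounds the tree-width of $D$, and $|D|\ge2$.

As in Section 3.2 of [Salimi and Bertossi, 2015], all tuples are endogenous, that is, deletable. We therefore measure the tree-width of the whole instance. Their Proposition 2.7 measures only the exogenous part, which here is empty.

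ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$-time algorithm [Impagliazzo et al., 2001]. Finding a $\kappa$-clique in an $n$-vertex graph is W[1]-hard [Downey and Fellows, 1995]. Under ETH, it has no $f(\kappa)n^{o(\kappa)}$-time algorithm for any computable $f$ [Chen et al., 2006].

### 1.1 CAUSES AND VIEW SIDE-EFFECTS

**Definition 1.1.** Let $\bar a\in Q(D)$.

(a) A tuple $\tau\in D$ is a *view-conditioned cause* for $\bar a$ if some $\Gamma\subseteq D$ satisfies $Q(D\setminus\Gamma)=Q(D)$ and $Q(D\setminus(\Gamma\cup\{\tau\}))=Q(D)\setminus\{\bar a\}$. The problem $\mathcal{VCP}(Q)$ asks, given $(D,\bar a)$, whether such a tuple exists.

(b) The *minimum view side-effect* is
$$\mathit{se}(D,\bar a)=\min\{\,|Q(D)\setminus Q(F)|-1 \;:\; F\subseteq D,\ \bar a\notin Q(F)\,\}.$$
The problem $\mathcal{VSEP}(Q)$ asks, given $(D,\bar a,\theta)$, whether $\mathit{se}(D,\bar a)\le\theta$. □

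Both problems are in NP. A view-conditioned cause exists iff $\mathit{se}(D,\bar a)=0$ [Salimi and Bertossi, 2015, Proposition 3.3]. Indeed, if $F\subseteq D$ is maximal with $Q(F)=Q(D)\setminus\{\bar a\}$, then every tuple of $D\setminus F$ is such a cause. The converse is immediate.

### 1.2 REDUCED QUERIES AND RELAYS

Deletions from some atoms can always be replaced by deletions from another. We remove those atoms first, in the spirit of the domination rule for source side-effects in [Freire et al., 2015].

**Definition 1.2.** An *appendage* of an atom $P$ is a non-empty set $\mathcal A$ of other atoms such that every variable occurring in $\mathcal A$ but not in $P$ is existential and occurs only in $\mathcal A$. A query is *reduced* if it has no appendage. A *reduced form* of $Q$ is obtained by removing appendages, in any order, until none is left. □

**Proposition 1.1.** *Let $Q'$ be a reduced form of $Q$. Inputs $(D,\bar a)$ for either query can be translated in polynomial time into inputs for the other, preserving $\mathit{se}$ and adding $O(1)$ to the tree-width.*

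*Proof.* It suffices to treat the removal of one appendage $\mathcal A$ of an atom $P$. For an instance $F$ of $Q$, form $\pi(F)$ by discarding the $P$-tuples that do not extend to a match of $\mathcal A$ in $F$, and then dropping the relations of $\mathcal A$. The map $\pi$ is monotone, and $Q(F)=Q'(\pi(F))$.

Every $F'\subseteq\pi(D)$ equals $\pi(F)$ for some $F\subseteq D$: add to $F'$ all the $\mathcal A$-tuples of $D$. So the subinstances of $D$ and of $\pi(D)$ produce the same sets of answers. As $\pi(D)\subseteq D$, this gives one translation.

Conversely, take an instance $D'$ of $Q'$. Extend each $P$-tuple to $\mathcal A$ by sending all the additional variables to one new value $*$, and insert the resulting tuples. The instance $D$ so obtained has $\pi(D)=D'$. Adding $*$ to every bag gives a tree-decomposition of $D$. □

**Definition 1.3.** A *relay* is a sequence $(x,u,v,y)$ of variables such that:

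(a) $x$ and $y$ are distinct, non-adjacent head variables.

(b) $u$ and $v$ are existential and lie in the same component of $G-H$.

(c) $u$ is adjacent to $x$ but not to $y$, and occurs in some atom without $x$.

(d) $v$ is adjacent to $y$ but not to $x$, and occurs in some atom without $y$. □

**Example 1.1.** The running example of Salimi and Bertossi is
$$Q(x,y)\leftarrow \mathit{Author}(x,z),\ \mathit{Journal}(z,y,p).$$
It is reduced and has no relay. Linking authors to journals through their papers gives the three-atom path
$$Q_{\rm path}(x,y)\leftarrow \mathit{Wrote}(x,u),\ \mathit{AppearedIn}(u,v),\ \mathit{Covers}(v,y),$$
which is reduced and has the relay $(x,u,v,y)$. On unrestricted instances, both queries give NP-complete problems.

Reducing first matters. The query $Q(x,y)\leftarrow R(x,u,z),A(u),S(y,v,z),B(v)$ has a relay, but loses it when the appendages $\{A\}$ and $\{B\}$ are removed. □

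Let $d(Q)$ be the least $d\ge1$ such that $|N(X)|\le d$ for every connected set $X$ containing a head variable. The following is our main result.

**Theorem 1.2.** *Let $Q$ be a self-join-free CQ with reduced form $Q'$, and let all tuples be endogenous.*

*(a) If $Q'$ has no relay, then $\mathcal{VCP}(Q)$ and $\mathcal{VSEP}(Q)$ are solvable in time $2^{k^{O(1)}}|D|^{O(1)}$.*

*(b) If $Q'$ has a relay, then $\mathcal{VCP}(Q)$ is NP-complete on instances of tree-width $O(\log|D|)$, and $\mathcal{VSEP}(Q)$ is W[1]-hard with parameter $k$. Under ETH, there is moreover an $\varepsilon>0$ such that:*

- *$\mathcal{VCP}(Q)$ is not solvable in time $2^{2^{\varepsilon k}}|D|^{O(1)}$;*
- *$\mathcal{VSEP}(Q)$ is not solvable in time $f(k)|D|^{O(2^{\varepsilon k})}$ for any computable $f$.*

*(c) In either case, with $d=d(Q)$, $\mathcal{VCP}(Q)$ is solvable in time $2^{2^{O(k^d)}}|D|^{O(1)}$, and $\mathcal{VSEP}(Q)$ in time $|D|^{2^{O(k^d)}}$.* □

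Since $d(Q_{\rm path})=1$, parts (b) and (c) match for $Q_{\rm path}$. We prove (b) in Section 2, and (a) and (c) in Section 3.

## 2 LOWER BOUNDS FROM RELAYS

Both lower bounds come from one construction, which makes the side-effect equal to an inner product of two $K$-dimensional vectors while keeping the tree-width $O(\log K)$.

### 2.1 A COVERING PROBLEM

**Definition 2.1.** A *cover-product instance* of dimension $K\ge2$ has two disjoint finite sets $O^+,O^-$ of *options*. Each option $o$ carries a vector $\omega(o)\in\mathbb N^K$, written in unary.

Each of $O^+,O^-$ has a non-empty family of non-empty subsets, called *clauses*. On each side, the clauses are either pairwise disjoint sets of size at most three, or the edges of a disjoint union of paths.

A *cover* $U^\pm\subseteq O^\pm$ is a set meeting every clause of its side. Writing $\omega(U)=\sum_{o\in U}\omega(o)$, we let $\mathit{opt}$ be the minimum of $\langle\omega(U^+),\omega(U^-)\rangle$ over all pairs of covers. □

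**Proposition 2.1.** *The following can be constructed in polynomial time.*

*(a) From a 3-CNF formula on $n$ variables, an instance with $K=2n$ such that $\mathit{opt}=0$ iff the formula is satisfiable.*

*(b) From an $n$-vertex graph with at least one edge and $2\le\kappa\le n$, an instance with $K=6\kappa(\kappa-1)$ and a number $\theta$, such that $\mathit{opt}\le\theta$ iff the graph has a $\kappa$-clique.*

*Proof.* (a) Let $O^+$ consist of the occurrences of literals, grouped by the clauses of the formula. Let $O^-$ consist of the $2n$ literals, with a clause $\{z,\neg z\}$ for each variable $z$. Each option carries the unit vector of its literal.

For a satisfying assignment, the true occurrences and the false literals are covers with product zero. Conversely, given covers with product zero, choose for each variable one of its literals in $U^-$ and make it false. No literal occurring in $U^+$ lies in $U^-$, so all of them become true.

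(b) We first use signed vectors, and the standard device of testing equalities by a sum of squares. Number the vertices $1,\dots,n$. Take $L=3\kappa(\kappa-1)$ coordinates, three for each ordered pair $(i,j)$ of distinct indices in $[\kappa]$. Form the following *menus* of vectors, whose unspecified entries are zero.

- For each $i$, there is a positive menu with one vector per vertex $p$. The vector has $(p^2,1,-2p)$ in each triple $(i,j)$.
- For each $i<j$, there is a negative menu with one vector per ordered pair $(q,r)$ of adjacent vertices. The vector has $(1,q^2,q)$ in triple $(i,j)$ and $(1,r^2,r)$ in triple $(j,i)$.

Choose one vector from each menu. The inner product of the positive sum with the negative sum is
$$\sum_{i<j}\big((p_i-q_{ij})^2+(p_j-r_{ij})^2\big).$$
This is non-negative, and it can be made zero iff there is a $\kappa$-clique.

Represent a menu $z_0,\dots,z_\ell$, where $\ell\ge1$, by a path of options $o_1,o'_1,o_2,o'_2,\dots,o_\ell,o'_\ell$ whose edges are clauses. The covers of this path of minimum size are the sets $\{o'_1,\dots,o'_p,o_{p+1},\dots,o_\ell\}$ for $0\le p\le\ell$. Put
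$$\sigma(o_1)=z_0,\qquad \sigma(o'_1)=z_1,\qquad \sigma(o_j)=0,\qquad \sigma(o'_j)=z_j-z_{j-1}\quad(j\ge2).$$
Then the $p$-th such cover has $\sigma$-sum $z_p$.

To remove the signs, let $Z=1+(\sum_o\|\sigma(o)\|_1)^2$ and $\omega(o)=(Z\mathbf 1+\sigma(o),\,Z\mathbf 1-\sigma(o))\in\mathbb N^{2L}$. These numbers are polynomially bounded, and
$$\langle\omega(U^+),\omega(U^-)\rangle=2LZ^2|U^+||U^-|+2\langle\sigma(U^+),\sigma(U^-)\rangle .$$
The last inner product has absolute value less than $Z$.

Let $n^\pm$ be the minimum cover sizes, and put $\theta=2LZ^2n^+n^-$. The displayed value is at most $\theta$ iff both covers have minimum size and the chosen menu vectors have product zero. □

### 2.2 VIEW SIDE-EFFECTS FROM COVERS

The idea is easiest to see for $Q_{\rm path}$. Each positive option is a paper by the author in $\bar a$. To remove $\bar a$, we must delete either that authorship or the paper's publication record. The second choice means selecting the option, and it also affects the paper's other authors. Negative options are journals, treated symmetrically. Certain author-topic pairs have exactly one witness on each side, and are lost when both options are selected. A logarithmic number of extra values protects all the other pairs.

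**Proposition 2.2.** *Let $Q$ be reduced and have a relay. From a cover-product instance of dimension $K$, one can construct in polynomial time an instance $D$ of tree-width $O(\log K)$ and an answer $\bar a$ with $\mathit{se}(D,\bar a)=\mathit{opt}$.*

*Proof.* Let $(x,u,v,y)$ be the relay, and let $E$ be the component of $G-H$ containing $u$ and $v$.

**Step 1: choice of atoms.** Fix an atom $A$ containing $u$ but not $x$, and let $P$ be any other atom. The set $A\setminus P$ is non-empty, since otherwise $\{A\}$ would be an appendage of $P$. Being a clique, it lies in one component $M_P$ of $G-P$. This component contains a head variable, since otherwise the atoms meeting it would form an appendage of $P$. Thus:

> (1) $M_P$ is connected, avoids $P$, meets $A$, and contains a head variable.

Among the atoms containing both $x$ and $u$, choose $R$ with $|M_R|$ minimum. Let $\mathcal B$ be the set of atoms that contain both $x$ and $u$ and meet $M_R$. We claim:

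> (2) If $P\in\mathcal B$, then $M_P$ meets $R$.

Otherwise $M_P$ is a connected subset of $G-R$ that meets $A$, so $M_P\subseteq M_R$. The inclusion is strict, because $P$ meets $M_R$ and avoids $M_P$. This contradicts the choice of $R$.

**Step 2: the instance.** Values are pairs (variable, tag), so an assignment is specified by giving each variable a tag. We write $h[X\mapsto t]$ for $h$ with the variables of $X$ retagged $t$. Let $h_t$ give tag $t$ to $E$ and tag $0$ to all other variables. We use $h_+$, $h_-$ and $h_1,\dots,h_m$, where $m=2\lceil\log_2(K+1)\rceil$. The answer $\bar a$ has tag $0$ everywhere.

For each $o\in O^+$ and $i\in[K]$, create $\omega(o)_i$ new tags, called *$x$-tokens* of *class* $i$ *owned* by $o$. Create *$y$-tokens* from $O^-$ in the same way. The tag $0$ has class $0$.

Give the classes $0,\dots,K$ distinct *codes*, all subsets of $[m]$ of size $m/2$. No code contains another. We write $\mathit{code}(\xi)$ for the code of the class of $\xi$.

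Let $W$ be one more than the number of pairs of an $x$-token and a $y$-token, so that $\mathit{opt}<W$. For $o\in O^+$ put $g_o=h_+[u\mapsto o]$. The *positive* assignments are the following, where $j$ ranges over $[W]$.

- **(P1)** $h_+[M_P\mapsto(P,j)]$, for each atom $P$ not containing $u$. Here $u\in M_P$.
- **(P2)** $g_o[M_P\mapsto(P,o,j)]$, for each $o\in O^+$ and $P\in\mathcal B$.
- **(P3)** $g_o[M_R\mapsto(c,j)]$, for each positive clause $c$ and $o\in c$.
- **(P4)** $g_o[x\mapsto\xi][y\mapsto\eta]$, for each $o\in O^+$, where $\xi$ is $0$ or a token owned by $o$, and $\eta$ is $0$ or any $y$-token.

The tags introduced in (P1)–(P3) are *block tags*. Each block tag $\mu$ is always placed on the same set, which we call $M(\mu)$.

The *negative* assignments are obtained by repeating Step 1 and this list with $x,u,+$ exchanged with $y,v,-$, using new block tags. The *neutral* assignments are:

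- **(N)** $h_s[x\mapsto\xi][y\mapsto\eta]$, where $\xi$ is $0$ or an $x$-token, $\eta$ is $0$ or a $y$-token, and $s\in\mathit{code}(\xi)\setminus\mathit{code}(\eta)$.

Call all these assignments *planted*. The instance $D$ consists of the images of all atoms under all planted assignments. It has polynomial size.

**Step 3: tree-width.** Put the $O(m)$ values with tags in $\{0,+,-\}\cup[m]$ into every bag, and consider the remaining values.

The option values have a tree-decomposition of width at most two in which every clause lies in a bag. The $O(1)$ values with a given block tag share tuples only with each other and with the values of at most one option or one clause. A token value shares tuples only with the value of its owner, because no atom contains $\{x,y\}$, $\{x,v\}$ or $\{u,y\}$.

So each block and each token can be placed in a new leaf bag of constant size. The total width is $O(m)=O(\log K)$.

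**Step 4: the witnesses in $D$.** We claim:

> (3) A witness without block tags is planted. A witness with a block tag agrees with a planted assignment using that tag, except that it may have tokens in place of $0$ on $x$ or $y$.

Let $g$ be a witness. As $Q$ is self-join-free, $g$ agrees on each atom with some planted assignment.

The tags used on $E$ fall into disjoint families: the positive ones, the negative ones, and $\{s\}$ for each $s\in[m]$. Every planted assignment uses a single family on $E$. Since $E$ is connected, so does $g$.

Suppose that $g$ uses a positive block tag $\mu$. By connectivity, it uses $\mu$ on all of $M(\mu)$. This set meets $A$, so $g$ agrees on $A$, and in particular on $u$, with a planted assignment $f$ that uses $\mu$. Hence the family of $g$ is positive.

By the symmetric argument, $g$ then has no negative block tag. It has no second positive one either, since that tag would also appear on $A$, and $f$ has only one. Outside $M(\mu)\cup\{u\}$, the only tags still available are those of $h_+$ and the tokens on $x,y$. This proves (3) for $g$. Negative block tags are symmetric.

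Now suppose that $g$ has no block tag. If its family is positive, then $u$ has an option tag $o$, since no planted assignment tags $u$ with $+$. The atom $R$ forces $x$ to have tag $0$ or a token owned by $o$. So $g$ is in (P4). The negative case is symmetric. If the family is $\{s\}$, then an atom containing $x,u$ and an atom containing $v,y$ force the conditions in (N). This proves (3).

Write $\bar b(\xi,\eta)$ for $\bar a$ with $x,y$ retagged $\xi,\eta$. Every block contains a head variable, so (3) gives:

> (4) The answer of a (P1) or (P2) assignment has no other witness. The witnesses for the answer of a (P3) assignment are the (P3) assignments with the same $(c,j)$.
>
> (5) If $\xi,\eta$ have different classes, then $\bar b(\xi,\eta)$ has a neutral witness. If they are tokens of the same class, it has exactly two witnesses: a positive one through the owner of $\xi$, and a negative one through the owner of $\eta$.
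>
> (6) The witnesses for $\bar a$ are the $g_o$ and their negative counterparts.

For covers $U^\pm$, the product $\langle\omega(U^+),\omega(U^-)\rangle$ counts the pairs $(\xi,\eta)$ of tokens of equal class whose owners lie in $U^+$ and $U^-$. Call these pairs *charged*.

**Step 5: $\mathit{se}\le\mathit{opt}$.** Take optimal covers. For each $o\in O^+$, delete the tuple $g_o(A)$ if $o\in U^+$, and the tuple $g_o(R)$ otherwise. Treat the negative side symmetrically. By (6), $\bar a$ disappears.

Neutral witnesses survive. A positive witness can be destroyed only if it tags $u$ with an option $o$, and only by the one tuple deleted for $o$.

Consider an answer with a positive block tag, and a witness $g$ for it in $D$. We use (3).

- If $g$ comes from (P1), it has no option tag, and survives.
- If $g$ comes from (P2), it differs from $g_o$ on both $A$ and $R$, by (1) and (2). It survives.
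- If $g$ comes from (P3) and has a token on $x$, it again differs from $g_o$ on both atoms, and survives.
- If $g$ comes from (P3) for a clause $c$ and has tag $0$ on $x$, retag $u$ with some $o^*\in c\cap U^+$. The atoms without $u$ are unchanged. The atoms with $u$ do not contain $y$, so on them the new assignment agrees with a planted (P3) assignment. It is thus a witness for the same answer. It survives because $M_R$ meets $A$.

Answers with negative block tags survive by symmetry.

By (5), it remains to consider $\bar b(\xi,\eta)$ for tokens of equal class. Let $o$ own $\xi$. The positive witness uses $g_o(A)$, because $A$ contains neither $x$ nor $y$. It does not use $g_o(R)$, because $R$ contains $x$. So it is destroyed iff $o\in U^+$. The negative witness behaves likewise. Hence the answers lost, apart from $\bar a$, are exactly those of the charged pairs.

**Step 6: $\mathit{se}\ge\mathit{opt}$.** Let $F\subseteq D$ attain $\mathit{se}(D,\bar a)$. By Step 5, fewer than $W$ answers other than $\bar a$ are lost. In each of (P1)–(P3), varying $j$ gives $W$ distinct answers, so one of them survives. By (4), and because $M_P$ avoids $P$, we obtain:

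- $g_o(P)\in F$ for all $o\in O^+$ and all atoms $P$ not containing $u$, from (P1).
- $g_o(P)\in F$ for all $o\in O^+$ and all $P\in\mathcal B$, from (P2).
- Each positive clause $c$ has an option $o(c)$ with $g_{o(c)}(P)\in F$ for all atoms $P$ avoiding $M_R$, from (P3).

The options $o(c)$ form a cover $U^+$. Let $o\in U^+$. Since $\bar a\notin Q(F)$, some tuple $g_o(P)$ is missing from $F$. By the first item, $P$ contains $u$, and so does not contain $y$. By the other two items, $P$ does not contain $x$. Hence every (P4) witness through $o$ uses this missing tuple.

Obtain $U^-$ symmetrically. By (5), the answer of every charged pair is lost. Therefore $\mathit{se}(D,\bar a)\ge\mathit{opt}$. □

*Proof of Theorem 1.2(b).* Combine Propositions 2.1, 2.2 and 1.1.

A formula on $n$ variables gives an input for $\mathcal{VCP}(Q)$ with $n\le|D|\le n^{O(1)}$ and $k\le c\log_2 n$, where $c$ depends only on $Q$. This proves NP-hardness at logarithmic tree-width. For $\varepsilon<1/c$, an algorithm running in time $2^{2^{\varepsilon k}}|D|^{O(1)}$ would solve 3-SAT in time $2^{o(n)}$.

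A clique instance gives an input for $\mathcal{VSEP}(Q)$ with $|D|\le n^{O(1)}$ and $k\le c'\log_2\kappa$. This proves W[1]-hardness. For $\varepsilon<1/c'$, an algorithm running in time $f(k)|D|^{O(2^{\varepsilon k})}$ would find cliques in time $f'(\kappa)n^{o(\kappa)}$. □

### 2.3 HIGHER EXPONENTS

The power of $k$ in Theorem 1.2(c) cannot be replaced by one that is independent of the query, unless ETH fails. For $d\ge1$, let
$$Q_d(x,y)\leftarrow R(x,u),\ A(u,z_1,\dots,z_d),\ B(z_1,\dots,z_d,v),\ S(v,y).$$

**Proposition 2.3.** *We have $d(Q_d)=d$. Under ETH, both running-time lower bounds of Theorem 1.2(b) hold for $Q_d$ with $\varepsilon k^d$ in place of $\varepsilon k$.*

*Proof.* The set $\{x\}$ has one neighbor, and $\{x,u\}$ has $d$. A larger connected set containing $x$ contains some $z_i$. Its neighbors are then at most $d-1$ of the $z_j$ and at most one of $v,y$. By symmetry, $d(Q_d)=d$.

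The query is reduced and has the relay $(x,u,v,y)$. We change only the neutral part of Proposition 2.2. Take the least $m$ with $m^d\ge2\lceil\log_2(K+1)\rceil$, and use distinct subsets of $[m]^d$ of equal size as codes. For each $\bar s\in\mathit{code}(\xi)\setminus\mathit{code}(\eta)$, plant the assignment that gives $(x,u,\bar z,v,y)$ the tags $(\xi,\xi^*,\bar s,\eta^*,\eta)$. Here $\xi^*$ and $\eta^*$ are new tags private to $\xi$ and $\eta$.

Treat all neutral tags on $E$ as one family. In a witness of this family, $R$ and $A$ force $\bar s\in\mathit{code}(\xi)$, while $B$ and $S$ force $\bar s\notin\mathit{code}(\eta)$. So the witness is planted, and Steps 4–6 apply as before.

A starred value shares tuples only with its unstarred partner and with the $O(m)$ values placed in every bag. Hence $k^d=O(\log K)$, and the preceding proof goes through with $k^d$ in place of $k$. □

## 3 VIEW DELETIONS ON TREE-DECOMPOSITIONS

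### 3.1 BRANCHES AND PROBES

A tree-decomposition of width at most $2k+1$ can be computed in time $2^{O(k)}|D|^{O(1)}$ [Korhonen, 2021]. We make its maximum degree at most three, and add the values of $\bar a$ to every bag.

For adjacent nodes $s,t$, let $I(s,t)$ be the set of values that occur in bags on the $s$-side of the edge but not in $\lambda(t)$. We call it a *branch at $t$*, with *boundary* $\lambda(s)\cap\lambda(t)$. A tuple with a value in a branch has all its values in that branch or its boundary. No branch contains a value of $\bar a$.

**Definition 3.1.** A *probe* of a branch $I$ is a pair $(X,\gamma)$, where $X$ is a non-empty connected set of variables and $\gamma$ maps $N(X)$ to the boundary of $I$.

Let $F\subseteq D$, and let $\beta$ be a partial assignment of $H$. The probe *holds* for $(F,\beta)$ if $\beta$ is defined on $X\cap H$, and some $g:X\to I$ agreeing with $\beta$ there is such that $g\cup\gamma$ sends every atom meeting $X$ into $F$.

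The probe is *head-free* if $X\cap H=\emptyset$. In that case $\beta$ is irrelevant. □

A branch has $k^{O(1)}$ probes, up to a constant factor. Only $O(k^{d(Q)})$ of them are not head-free.

**Proposition 3.1.** *Fix some of the branches at a node. Then $\bar b\in Q(F)$ iff there is a partial assignment $\gamma$, consistent with $\bar b$ and taking no value in those branches, such that:*

*(a) $\gamma$ sends every atom within its domain into $F$;*

*(b) for each component $X$ of $G-\mathrm{dom}(\gamma)$, the pair $(X,\gamma|_{N(X)})$ is a probe of one of those branches that holds for $(F,\bar b)$.*

*Proof.* Given a witness, let $\gamma$ be its restriction to the variables mapped outside the chosen branches. No tuple meets two of them. So each remaining component is mapped into one branch, and its neighbors into the boundary of that branch.

Conversely, each atom meets at most one such component. So $\gamma$ and the maps supplied by the probes combine into a witness. □

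### 3.2 ARBITRARY QUERIES

We use the standard method of keeping one representative of each class of interchangeable partial solutions.

*Proof of Theorem 1.2(c).* For a branch $I$, let $D_I$ be the set of tuples with a value in $I$. For $F\subseteq D_I$ and a partial map $\beta$ from $H$ to $I$, the *type* $\mathit{tp}(F,\beta)$ consists of $\mathrm{dom}(\beta)$ and the set of probes that are not head-free and hold for $(F,\beta)$. There are $T=2^{O(k^d)}$ types.

Fix any $F'\subseteq D\setminus D_I$, and consider the ways of completing $\beta$, by values outside $I$, to an answer in $Q(F\cup F')$. By Proposition 3.1, the set of these completions depends only on $\mathit{tp}(F,\beta)$ and on the head-free probes that hold for $F$. Only the empty map can be completed to $\bar a$.

The *profile* of $F$ records the head-free probes that hold for $F$, together with the following.

- For $\mathcal{VSEP}$, it records the number of maps $\beta$ of each type. For each $F'$, this determines $|Q(F\cup F')|$ and whether $\bar a\in Q(F\cup F')$. There are $2^{k^{O(1)}}|D|^{O(T)}$ profiles.
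- For $\mathcal{VCP}$, it records the set of pairs $(\mathit{tp}(D_I,\beta),\mathit{tp}(F,\beta))$ over all $\beta$. The first entry determines the completions in $Q(D)$. So, for each $F'$, the profile determines whether $Q(F\cup F')=Q(D)\setminus\{\bar a\}$. There are $2^{k^{O(1)}}2^{T^2}$ profiles.

Profiles are computable in polynomial time. Two sets with the same profile are *interchangeable*: they give the same outcome with every $F'$.

Root the tree at a leaf and work upwards. Let $s$ have parent $t$. Then $D_{I(s,t)}$ is the disjoint union of the sets $D_{I(s',s)}$, for the at most two children $s'$, and of polynomially many (in $k$) tuples inside $\lambda(s)$. Form all unions of one stored set per child with a subset of those tuples. Store one union for each profile that occurs.

By induction, replacing the parts below the children one at a time, every subset of $D_{I(s,t)}$ is interchangeable with a stored set. At the root, combine the stored sets with all subsets of the remaining tuples, and evaluate $Q$ directly. The running time is polynomial in $|D|$, in $2^{k^{O(1)}}$ and in the number of profiles. □

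### 3.3 QUERIES WITHOUT A RELAY

Without a relay, each answer can be checked at a single node, using only head-free probes as information about deletions elsewhere. This saves one exponential.

*Proof of Theorem 1.2(a).* By Proposition 1.1, we may assume that $Q$ itself has no relay.

Partition the atoms into *groups*. The atoms meeting a given component of $G-H$ form one group, and each atom without existential variables is a group by itself. Different groups share only head variables. So if $\bar a\notin Q(F)$, then some group $C$ has no match in $F$ consistent with $\bar a$.

Call a tuple *movable* if it belongs to the relation of an atom of $C$ and agrees with $\bar a$ on the head variables of that atom. Restoring all non-movable tuples to $F$ keeps $\bar a$ out and loses no answer. We may therefore try each $C$ in turn, and consider only the *admissible* sets $F$, those containing every non-movable tuple.

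**Step 1: active branches.** Let $\bar b\in Q(D)$. A branch $I$ is *active* for $\bar b$ if there is a connected set $X$ such that:

- $X\cap H$ is non-empty and is mapped by $\bar b$ into $I$;
- $N(X)\cap H$ is mapped by $\bar b$ into the boundary of $I$;
- some atom $P$ of $C$ meets $X$ but avoids $X\cap H$.

We claim that $I(s,t)$ and $I(t,s)$ are never both active.

Suppose that $X$ and $P$ show $I(s,t)$ to be active. Take a shortest path $z_0,\dots,z_\ell$ within $X$ from $X\cap H$ to $X\cap P$. Then $\ell\ge1$, and $z_1,\dots,z_\ell$ are existential. They lie in the component of $G-H$ that defines $C$.

Put $x=z_0$ and $u=z_1$. Some atom contains $u$ but not $x$. If $\ell=1$, take $P$. Otherwise take an atom containing $z_1$ and $z_2$, which avoids $x$ because the path is shortest.

If $I(t,s)$ is also active, obtain $y$ and $v$ in the same way. The value $\bar b(y)$ lies in $I(t,s)$, which is disjoint from $I(s,t)$ and its boundary. So $y\notin X\cup N(X)$. Thus $y$ differs from $x$ and is adjacent to neither $x$ nor $u$. Symmetrically, $x$ is not adjacent to $v$. Then $(x,u,v,y)$ is a relay, a contradiction.

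**Step 2: a node for each answer.** Direct each tree edge towards its active side, or arbitrarily if neither side is active. An oriented tree has a sink $t(\bar b)$. No branch at this node is active for $\bar b$.

Apply Proposition 3.1 with all the branches at $t(\bar b)$. The assignment $\gamma$ then takes its values in the bag. Consider a probe of a branch $I$ that arises in condition (b) and is not head-free. If $\bar b$ does not map $X\cap H$ into $I$, the probe fails for every $F$.

Otherwise, the first two conditions for activity hold, so the third fails. Every atom of $C$ that meets $X$ therefore contains a head variable whose value lies in $I$, and hence differs from its value in $\bar a$. As $Q$ is self-join-free, the probe can use only non-movable tuples. It holds for an admissible $F$ iff it holds for $D$.

Consequently, whether $\bar b\in Q(F)$ can be computed from the tuples of $F$ inside $\lambda(t(\bar b))$ and the head-free probes that hold for $F$ in the branches at $t(\bar b)$.

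**Step 3: optimization.** A *state* at a node $t$ consists of a set of tuples of $D$ inside $\lambda(t)$, including all the non-movable ones, and a set of head-free probes for each branch at $t$. There are $2^{k^{O(1)}}$ states.

Let $s$ be a neighbor of $t$. The branch $I(t,s)$ is the union of $\lambda(t)\setminus\lambda(s)$ and the branches $I(s',t)$ with $s'\ne s$. By splitting assignments as in Proposition 3.1, we can compute which head-free probes hold in $I(t,s)$ from the tuples kept inside $\lambda(t)$ and the head-free probes holding in those other branches.

Call states at $s$ and $t$ *compatible* if they agree on the tuples inside both bags, the probes listed at $s$ for $I(t,s)$ are those computed from the state at $t$, and vice versa.

Every admissible $F$ gives a compatible labeling of the tree. Conversely, a compatible labeling defines an admissible $F$, since the bags containing a tuple form a subtree. Induction on the number of nodes on the side of a branch shows that the listed probes are exactly those that hold for $F$.

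Give a state at $t$ a cost equal to the number of answers $\bar b\ne\bar a$ with $t(\bar b)=t$ that it loses, computed as in Step 2. Forbid the states at $t(\bar a)$ that retain $\bar a$. Dynamic programming on the tree finds a cheapest compatible labeling in time $2^{k^{O(1)}}|D|^{O(1)}$. The least cost over all groups $C$ is $\mathit{se}(D,\bar a)$. □

## 4 CONCLUSIONS

Together with the dichotomy of Kimelfeld et al. [2012], Theorem 1.2 places the existence of view-conditioned causes for self-join-free CQs, with all tuples endogenous, on three levels.

- If the query has head domination, meaning that the head variables of each group occur together in some atom, the problem is in polynomial time.
- If it does not, but its reduced form has no relay, the problem is NP-complete and is solvable with a factor $2^{k^{O(1)}}$.
- If its reduced form has a relay, a doubly exponential factor is sufficient and, under ETH, necessary.

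Unless FPT = W[1], the third level is also exactly where minimizing the view side-effect stops being fixed-parameter tractable. This limit on the tree-width approach is reached by one non-recursive rule with three binary atoms.

Under ETH, we have determined the power of $k$ in the top exponent for $Q_{\rm path}$ and for the queries $Q_d$, but not for every query with a relay. Our lower bounds persist when exogenous tuples are allowed. The classification in that setting remains open, because Proposition 1.1 needs the tuples of $P$ to be deletable. We have not treated self-joins.
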